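# EMML CAN BE EXPONENTIALLY SLOWER THAN SMART: SHARP ITERATION COUNTS IN TERMS OF DYNAMIC RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMML (Richardson–Lucy) algorithm and SMART (generalized iterative scaling) have parallel convergence theories, and their known worst-case bounds are alike. We count the iterations that each needs, from a constant starting vector, before all fitted values are within a fixed factor, at most two, of their limits. We give an $n$ by $n$ system, with a unique positive solution and integer data of $O(n\log n)$ digits each, on which SMART needs $O(n^3\log n)$ iterations and EMML needs more than $2^{n-2}$. We then fix a nonnegative matrix of rank $r$ with column sums one, and let the ratio $R$ of the largest datum to the smallest grow. EMML needs $O((\log R)^{r-1})$ iterations for consistent positive data and $O(R)$ for arbitrary positive data. SMART needs $O(\log R)$ in both cases. For every $r\ge3$, each of these orders is attained by some matrix of rank $r$. For consistent data the $O(\log R)$ bound also holds for MART, and for EMML with its step halved.

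## 1. Introduction.

In the early 1970s Richardson [1] and Lucy [2] proposed a multiplicative iteration for nonnegative systems $y=Px$. Shepp and Vardi [3] derived it for emission tomography, where it is called the "expectation maximization maximum likelihood" algorithm (EMML). Each step multiplies every unknown by an arithmetic mean of the ratios of data to fitted values. Using a geometric mean instead gives the method of Darroch and Ratcliff [4] and Schmidlin [5], now called the "simultaneous multiplicative algebraic reconstruction technique" (SMART).

Byrne [6] proved convergence of the two algorithms side by side. His inequalities telescope, and show that each algorithm brings its cross-entropy objective to within $O(1/k)$ of the minimum in $k$ steps. For EMML see also Iusem [7] and Zhao [8], and for SMART see [9]. Byrne emphasizes that the asymmetry of cross-entropy makes the two theories differ in places. We show that the running times differ too.

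Cross-entropy weights each equation by the size of its datum, so it says little about faint measurements. Let
$$R=\max_i y_i/\min_i y_i,\qquad L=1+\log R .$$
For consistent data, the bounds just cited guarantee that every measurement is fitted to a fixed relative accuracy only after a number of steps proportional to $R$. We know of no earlier bound for general $P$ with a better dependence on $R$. Astronomers have observed that EMML handles a high dynamic range badly [10].

We determine how far this guarantee can be improved. The worst-case number of iterations has the following order, where $r$ is the rank of $P$.

| | consistent positive data | all positive data |
|---|---|---|
| EMML | $L^{r-1}$ | $R$ |
| SMART | $L$ | $L$ |

Here the starting vector is constant, and we count steps until all fitted values are first within a fixed factor, at most two, of their limits. Each entry is an upper bound for every $P$, with a constant depending on $P$ and the tolerance. Each is attained, as $R\to\infty$, by some matrix of any given rank $r\ge3$. The upper bound of order $R$ is a consequence of the known theory.

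The lower bound for consistent data uses point sources over an unknown background. The simplest system of this kind separates the algorithms exponentially in the number of unknowns, although they have the same limit and the same linearization there.

Our example is a chain of plateaus, each of which lengthens the next. Du et al. [11] used such chains for nonconvex gradient descent, and Li et al. [12] used them for policy gradient methods. Exponentially slow escape of EM from a saddle point is shown for Gaussian mixtures in [13]. In our example the objective is strictly convex. Lower bounds that exploit the bounded size of a logarithmic update, as ours do, appear for matrix scaling in [14].

As in [6], statements are labeled by the algorithm they concern. Section 2 treats EMML and SMART, and Section 3 treats MART.

## 2. The EMML and SMART algorithms.

Let $P\ge0$ be an $I$ by $J$ matrix with column sums one and no zero row. Let $r$ be its rank and $p$ its least positive entry, and let $y>0$. We write $Px_i$ for $(Px)_i$, and $KL(a,b)=a\log(a/b)+b-a$, summed over entries for vectors. With $t_i^k=y_i/Px_i^k$, the iterations are
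$$\text{EMML:}\quad x_j^{k+1}=x_j^k\sum_iP_{ij}t_i^k,\qquad\qquad \text{SMART:}\quad x_j^{k+1}=x_j^k\prod_i(t_i^k)^{P_{ij}} .$$
Every entry of $x^0$ equals $\max_i y_i$. For these two iterations any other positive constant gives the same $x^k$ for $k\ge1$. Multiplying $y$ by a constant multiplies all iterates by that constant. Arithmetic is exact. The letter $C$ denotes positive constants that depend only on $P$.

We use the following facts from [6, §2]. EMML converges to a nonnegative minimizer of $KL(y,Px)$, and SMART to a nonnegative minimizer of $KL(Px,y)$. Call the limit $\hat x$ and put $\hat y=P\hat x$. Then $\hat y>0$, and $\hat y=y$ in the consistent case, that is, when $y=Px$ has a nonnegative solution. For $k\ge1$, the sum $\sum_jx_j^k$ equals $\sum_iy_i$ for EMML and is at most $\sum_iy_i$ for SMART. The Kuhn–Tucker conditions are
$$\text{EMML:}\quad\sum_iP_{ij}\,y_i/\hat y_i\le1,\qquad\quad \text{SMART:}\quad a_j:=\sum_iP_{ij}\log(\hat y_i/y_i)\ge0, \tag{2.1}$$
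with equality when $\hat x_j>0$. For EMML, the identities in the proof of [6, EMML 9] give
$$KL(\hat x,x^k)-KL(\hat x,x^{k+1})\ \ge\ KL(y,Px^k)-KL(y,\hat y). \tag{2.2}$$

**Definition** Put $s_i^k=\log(Px_i^k/\hat y_i)$. For $0<\varepsilon\le\log2$, let $N_\varepsilon$ be the least $k\ge1$ such that $|s_i^k|\le\varepsilon$ for all $i$.

### 2.1. Point sources over a background.

An EMML step can divide an entry by an arbitrarily large factor, but it can multiply it only by a bounded one.

**EMML 1** For all $k\ge0$ we have $Px^k\ge py$, and hence $x^{k+1}\le x^k/p$.

*Proof.* The first inequality is clear for $k=0$. If $P_{ij}>0$ then $x_j^{k+1}\ge p\,t_i^kx_j^k$. Multiplying by $P_{ij}$ and summing over $j$ gives $Px_i^{k+1}\ge py_i$. □

**Definition** A column *meets* a set of rows if it has a positive entry in one of them. Let $2\le m<J$, and let $S_1,\dots,S_m$ be the supports of the first $m$ columns. Say that $P$ has "$m$ separated sources over a background" if

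1. column $J$ is strictly positive;
2. no other column meets two of the sets $S_l$;
3. some row lies in none of the $S_l$.

For example, take a blur of width $w$ on a line of $n>2w$ pixels, add a constant column for the background, and choose source pixels $2w$ apart. The simplest example is the invertible $n$ by $n$ matrix
$$P^{(n)}=\big[\,e_1\ \cdots\ e_{n-1}\ \ \tfrac1n\mathbf 1\,\big],\qquad n\ge3,$$
which has $m=n-1$.

**EMML 2** Let $P$ have $m$ separated sources over a background. Let $B=4J/p^3$, let $q\ge2$ be an integer, and put
$$H_l=B^{q(m+1-l)},\qquad y=P(H_1e_1+\dots+H_me_m+e_J).$$
Then $x_J^k\ge B^{q-1}$ for $1\le k\le q^m/2$. Consequently $N_\varepsilon>q^m/2\ge L^m/C$.

*Proof.* Write $b^k=x_J^k$. Let $X_l^k$ be the sum of the $x_j^k$ over the columns $j<J$ that meet $S_l$. The rows in which these columns are positive avoid every other $S_{l'}$, so their data sum to at most $H_l+1\le2H_l$. It follows that $X_l^1\le2H_l$. Since $Px_i^k\ge pb^k$ for every $i$, it also follows that
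$$X_l^{k+1}\le\frac{2H_l}{p\,b^k}\,X_l^k . \tag{2.3}$$
By EMML 1,
$$X_l^{k+1}\le B\,X_l^k . \tag{2.4}$$

Call source $l$ *dark* at time $k$ if $X_l^k\le H_l/B$. For $i\in S_l$, EMML 1 gives
$$p^2H_l\le py_i\le Px_i^k\le X_l^k+b^k .$$
So when source $l$ is dark at time $k$ we have
$$b^k\ge p^2H_l/2,\qquad\text{and, if } l<m,\qquad X_{l+1}^{k+1}\le B^{1-q}X_{l+1}^k, \tag{2.5}$$
the second inequality by (2.3).

We first show that source 2 becomes dark. Since $Px_i^0\le Jb^0$, we have $b^1\ge pH_1/J$. For $k\ge1$ each $Px_i^k$ is at most the sum of the data, so $b^{k+1}\ge pb^k$. Hence $b^k\ge p^kH_1/J$. For $l\ge2$ and $k\ge1$, the factor in (2.3) is therefore at most
$$2Jp^{-k-1}B^{-q}\le\tfrac12B^{k-q}.$$
Thus every source $l\ge2$ is dark for $2\le k\le q+1$, and $X_2^{q+1}\le H_2B^{-q(q-1)/2}$. By (2.4), source 2 stays dark through time $q(q+1)/2\ge1+q^2/2$.

Now suppose that $2\le l<m$ and that source $l$ is dark for $2\le k\le1+T$, where $T$ is an integer. Source $l+1$ is dark at time 2. By (2.5) it stays dark through time $2+T$, and
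$$X_{l+1}^{2+T}\le H_{l+1}B^{-1-(q-1)T}.$$
By (2.4) it then stays dark for $(q-1)T$ more steps. In particular it is dark for $2\le k\le1+qT$.

By induction, source $m$ is dark for $2\le k\le1+q^m/2$. At those times (2.5) gives $b^k\ge p^2B^q/2\ge B^{q-1}$. Also $b^1\ge pH_1/J\ge B^{q-1}$.

In a row outside all the $S_l$ we have $Px_i^k/y_i\ge b^k$, so $N_\varepsilon>q^m/2$. Finally $pB^{qm}\le R\le B^{qm+1}$, so $L\le Cq$, and $R\to\infty$ as $q\to\infty$. □

**SMART 1** Let $P=P^{(n)}$, and let $y_i\ge(n+1)y_n$ for $i<n$. Then the system has a unique solution $\hat x$, which is positive, and
$$\max_j|\log(x_j^k/\hat x_j)|\le\varepsilon\qquad\text{for all } k\ge3n^2L+3n\log(1/\varepsilon).$$

*Proof.* Scale so that $y_n=1$. The solution is $\hat x_i=y_i-1$ for $i<n$, and $\hat x_n=n$. Put $b^k=x_n^k/n$ and $v^k=\log b^k$. For $i<n$ put
$$\rho_i=1/y_i\le\tfrac12,\qquad d_i^k=\log(\hat x_i/x_i^k),\qquad\sigma_i^k=v^k+d_i^k .$$
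We have $x_i^{k+1}=y_ix_i^k/(x_i^k+b^k)$ and $\log t_i^k=d_i^k-d_i^{k+1}$ for $i<n$, while $\log t_n^k=-v^k$. The iteration therefore becomes
$$d_i^{k+1}=\log\big(1-\rho_i+\rho_ie^{\sigma_i^k}\big),$$
$$nv^{k+1}=\sum_{i<n}(\sigma_i^k-d_i^{k+1})=-\sum_{i<n}\log\big(\rho_i+(1-\rho_i)e^{-\sigma_i^k}\big). \tag{2.6}$$
Since $\sigma_i^0=\log((y_i-1)/n)\ge0$, induction shows that $d_i^k\ge0$ and $v^k\ge0$ for all $k\ge1$.

Let $Q^k=nv^k+\sum_{i<n}d_i^k$. For $k\ge1$ it bounds every $|\log(x_j^k/\hat x_j)|$. By (2.6),
$$Q^{k+1}=\sum_{i<n}\sigma_i^k=Q^k-v^k,$$
and in particular $Q^1\le n\log R$.

For $\sigma\ge0$ and $\rho\le1/2$,
$$-\log(\rho+(1-\rho)e^{-\sigma})\ge-\log\tfrac12(1+e^{-\sigma})\ge\tfrac13\min(\sigma,1),$$
because the middle expression is concave and increasing, vanishes at $0$, and exceeds $1/3$ at $1$. Hence (2.6) gives $v^k\ge\min(Q^k,1)/(3n)$ for $k\ge1$. So $Q^k$ falls by at least $1/(3n)$ per step while it exceeds one. After that, each step multiplies it by at most $1-1/(3n)$. The stated bound follows. □

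**SMART 2** For $P=P^{(n)}$ and $y=(R,2n,\dots,2n,1)$ with $R\ge2n$,
$$N_\varepsilon\ge\frac{\log(R/(n+1))}{n\log(2n)} .$$

*Proof.* In the notation of the last proof,
$$b^1=\prod_{i<n}\Big(\frac{y_i}{n+1}\Big)^{1/n}\ge\Big(\frac R{n+1}\Big)^{1/n},$$
and $b^k\ge1$ for $k\ge1$. From $x_2^1\le2n$ and $x_2^{k+1}\le2n\,x_2^k/b^k$ we get $x_2^k\le(2n)^k/b^1$ for $k\ge2$.

Let $k\ge1$ satisfy $(2n)^k<b^1$. If $b^k>2$ then $Px_n^k>2y_n$. Otherwise $k\ge2$ and $x_2^k<1$, so $Px_2^k<3\le y_2/2$. In both cases some $|s_i^k|$ exceeds $\log2$. □

**EMML-SMART 3** For each $n\ge3$ there are consistent data for $P^{(n)}$, with integer entries of $O(n\log n)$ digits, for which the following holds. EMML overestimates $x_n$ by a factor of at least $4n^4$ at every step $1\le k\le2^{n-2}$. SMART has every unknown within a factor $e^\varepsilon$ of the solution at all steps after the first $O(n^3\log n+n\log(1/\varepsilon))$.

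*Proof.* Take $m=n-1$ and $q=2$ in EMML 2, so that $B=4n^4$, and multiply the data by $n$. Then $L=O(n\log n)$, and SMART 1 applies. □

Note: a local analysis does not detect this difference. In the coordinates $\log x_j$, both iterations have at $\hat x$ the Jacobian $\mathrm{Id}-M$, where $M=P^T\mathrm{diag}(y)^{-1}P\,\mathrm{diag}(\hat x)$. The matrix $M$ is stochastic and similar to a positive definite matrix, so its eigenvalues lie in $(0,1]$. In this example their product is $n^{-1}\prod_{i<n}(1-\rho_i)\ge1/(2n)$. Both algorithms therefore have asymptotic convergence factor at most $1-1/(2n)$.

### 2.2. A truncated cross-entropy.

For the upper bounds we scale so that $\max_iy_i=1$, and so $x^0=\mathbf 1$. We shall group the equations by the size of their limiting values and treat the groups in turn, beginning with the largest. For a faint group the initial cross-entropy may be about $R$ times its data. We reduce this factor to about $L$ by continuing $e^u$ linearly beyond a threshold, as Huber [15] does with the square.

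For $c>0$ let $h_c(x)=x$ when $0\le x\le c$, and $h_c(x)=c+c\log(x/c)$ when $x\ge c$. For scalars $0\le z\le c$ and $x>0$, put
$$K_c(z,x)=z\log(z/x)-z+h_c(x),\qquad\tilde x=\min(x,c).$$
Then
$$K_c(z,x)=KL(z,\tilde x)+(c-z)\log(x/\tilde x)\ \ge\ KL(z,\tilde x)\ \ge\ (z-\tilde x)^2/(2c). \tag{2.7}$$

As a function of $\log x$, the quantity $K_c(z,x)$ is convex, with derivative $\tilde x-z$. This derivative is at most $c$ in absolute value and has Lipschitz constant $c$. Since $KL(z,c)\le c$, it follows that
$$K_c(z,x)\le c\,(1+|\log(x/c)|). \tag{2.8}$$

As a function of $x$, $h_c$ is concave and vanishes at zero, so it is subadditive. It is nondecreasing in $c$, and $\alpha h_c(x)=h_{\alpha c}(\alpha x)$ for $\alpha>0$. Hence, for a vector $x>0$,
$$h_{pc}(Px_i)\ \le\ \sum_jP_{ij}h_c(x_j)\ \le\ Px_i . \tag{2.9}$$

We measure errors by
$$\omega(s)=\min(s^2,|s|),\qquad\omega_0(s)=\min(s^2,1).$$
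For $a>0$ and $\gamma\ge2a$,
$$K_\gamma(a,ae^s)\ge a\,\omega(s)/3,\qquad KL\big(a,\min(ae^s,\gamma)\big)\ge a\,\omega_0(s)/4. \tag{2.10}$$
By homogeneity and monotonicity in $\gamma$, it is enough to check this for $a=1$ and $\gamma=2$. For $s\le\log2$ both left sides equal $e^s-1-s\ge\omega(s)/e$. For $s>\log2$ they equal $s+1-2\log2$ and $1-\log2$, respectively.

**Definition** Order the columns so that $\hat x_1\ge\dots\ge\hat x_J$. The *leading column* of a row is the first column in which that row is positive. Let $j_1<\dots<j_g$ be the leading columns that occur. The *level* $D_l$ is the set of rows with leading column $j_l$. Put $\eta_l=J\hat x_{j_l}$.

Directly from the definition,
$$\hat y_i\le\eta_l\quad(i\in D_l\cup\dots\cup D_g),\qquad\quad\hat y_i\ge p\eta_l/J\quad(i\in D_l). \tag{2.11}$$
Choosing one row from each level gives a matrix in echelon form, so $g\le r$. If $g=r$, the chosen rows span the row space, and then all rows in $D_g$ are proportional.

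We use the levels for consistent data, and for SMART with any data. In these cases
$$|\log\eta_l|\le CL. \tag{2.12}$$
For consistent data this follows from (2.11). For SMART we have $\sum\hat y_i\le\sum y_i\le I$, so $\log(\hat y_i/y_i)\le\log(IR)$ for all $i$. Applying (2.1) to a column with $P_{ij}>0$ then gives $\log(\hat y_i/y_i)\ge-p^{-1}\log(IR)$, and (2.12) again follows from (2.11).

Now fix a level $l$ and a number $\gamma\ge2\eta_l$, and put $c=\gamma/p$. Let $A=D_l\cup\dots\cup D_g$, and let $\Gamma$ be the set of columns that meet $A$. Let
$$Z=\{z\in\mathbb R^\Gamma:\ z\ge0,\ \ Pz_i=\hat y_i\text{ for } i\in A\}.$$
This compact set contains the restriction of $\hat x$, and its members satisfy $z_j\le\eta_l/p\le c$. For $x>0$ define
$$K(z,x)=\sum_{j\in\Gamma}K_c(z_j,x_j),\qquad\Phi(x)=\min_{z\in Z}K(z,x)\ge0,$$
$$G(x)=\sum_{i\in A}KL\big(\hat y_i,\min(Px_i,\gamma)\big).$$
We shall always have $\gamma\le CL\eta_l$. Then (2.8) and (2.12) give
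$$K(z,x^0)\le C\gamma L\qquad(z\in Z). \tag{2.13}$$

The first lemma is an error bound of Hoffman's type [16]. Its sign-pattern argument is familiar from the theory of scaled projections; compare Stewart [17]. The norm is taken over $\Gamma$.

LEMMA 2.1. *If $z$ attains the minimum $\Phi(x)$, then $\|\tilde x-z\|_1^2\le C\gamma\,G(x)$.*

*Proof.* If $Px_i>\gamma$ for some $i\in A$, then $G(x)\ge\gamma/8$ by (2.7), while $\|\tilde x-z\|_1\le J\gamma/p$.

Otherwise $\tilde x=x$ on $\Gamma$, and $z$ minimizes $\sum_{j\in\Gamma}KL(z_j,x_j)$ over $Z$. Let $U$ be the closed cone of vectors $v\in\mathbb R^\Gamma$ such that $v_j\ne0$ implies $v_j(z_j-x_j)>0$. No nonzero $v\in U$ has $Pv_i=0$ for all $i\in A$. If one did, then for small $\tau>0$ the vector $z-\tau v$ would lie in $Z$ and would move each changed entry toward $x$, contradicting minimality.

By compactness, $\|v\|_1\le C\sum_{i\in A}|Pv_i|$ on $U$. There are finitely many pairs $(A,U)$, so $C$ depends only on $P$. Take $v=z-x$, and use $(\hat y_i-Px_i)^2\le2\gamma\,KL(\hat y_i,Px_i)$. □

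LEMMA 2.2. *Let $z\in Z$, $x>0$ and $s_i=\log(Px_i/\hat y_i)$. Put*
$$\Delta_i=\sum_{j\in\Gamma}P_{ij}\big[K_c(z_j,x_je^{-s_i})-K_c(z_j,x_j)\big].$$
*For $i\in A$ we have $\Delta_i\le-K_\gamma(\hat y_i,Px_i)$. For every $i$ we have*
$$\Delta_i\le C\gamma|s_i|\qquad\text{and}\qquad\Delta_i\le|s_i|\,\|\tilde x-z\|_1+C\gamma s_i^2 .$$

*Proof.* For $i\in A$, every column with $P_{ij}>0$ lies in $\Gamma$. So (2.9) gives
$$\Delta_i\le\hat y_is_i+\hat y_i-h_\gamma(Px_i)=-K_\gamma(\hat y_i,Px_i).$$
The other two inequalities follow from the bounds on the derivative of $K_c$ with respect to $\log x$. □

### 2.3. Upper bounds in the consistent case.

In this subsection $\hat y=y$. The results bound the total error over all iterations. They therefore bound the number of all iterates with some $|s_i^k|>\varepsilon$, as well as $N_\varepsilon$.

**SMART 4** For consistent data, $\sum_{k\ge0}\sum_i\omega(s_i^k)\le CL$. Hence $N_\varepsilon\le CL/\varepsilon^2$.

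*Proof.* Let $E_l=\sum_k\sum_{i\in D_l}\omega(s_i^k)$. Fix $l$, take $\gamma=2\eta_l$, and let $z$ attain $\Phi(x^k)$. Since
$$\log x_j^{k+1}=\sum_iP_{ij}(\log x_j^k-s_i^k),$$
convexity gives
$$\Phi(x^{k+1})-\Phi(x^k)\le K(z,x^{k+1})-K(z,x^k)\le\sum_i\Delta_i .$$
Let $W=\sum_{i\in A}K_\gamma(y_i,Px_i^k)$, so that $W\ge G(x^k)$. The rows in $A$ contribute at most $-W$. For $i\notin A$ with $|s_i^k|\le1$, the two lemmas give
$$\Delta_i\le|s_i^k|\sqrt{C\gamma W}+C\gamma(s_i^k)^2\le W/(2I)+C\gamma(s_i^k)^2.$$
For the remaining rows, $\Delta_i\le C\gamma|s_i^k|$. Therefore
$$\Phi(x^{k+1})-\Phi(x^k)\le-W/2+C\gamma\sum_{i\notin A}\omega(s_i^k).$$
By (2.10) and (2.11), $W\ge C^{-1}\gamma\sum_{i\in D_l}\omega(s_i^k)$. Summing over $k$ and using (2.13) gives
$$E_l\le C(L+E_1+\dots+E_{l-1}).$$
Induction on $l$ completes the proof. □

For EMML the threshold $\gamma$ must be larger by a factor of order $L$. This factor is paid once at each level, except that the first and last levels can be treated separately.

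**EMML 4** For consistent data, $\sum_{k\ge0}\sum_i\omega_0(s_i^k)\le CL^{r-1}$. Hence $N_\varepsilon\le CL^{r-1}/\varepsilon^2$.

*Proof.* Let $F_l=\sum_k\sum_{i\in D_l}\omega_0(s_i^k)$, and let $\Lambda=1+\log((I+J)R)\le CL$. For all $k\ge0$ we have $py_i\le Px_i^k\le I+J$. Omitting the index $k$, we thus have $t_i=e^{-s_i}\le1/p$ and $s_i\le\Lambda-1$. It follows that
$$\tfrac13\omega_0(s_i)\le(t_i-1)^2\le C\omega_0(s_i),\qquad0\le t_i-1+s_i\le C\Lambda\,\omega_0(s_i). \tag{2.14}$$

*Any level.* Take $\gamma=2\Lambda\eta_l$, write $x=x^k$, and let $z$ attain $\Phi(x)$. Put $\lambda_j=\sum_iP_{ij}t_i$. By concavity,
$$-\log\lambda_j\le\sum_iP_{ij}s_i,\qquad h_c(\lambda_jx_j)-h_c(x_j)\le\tilde x_j(\lambda_j-1).$$
Hence $\Phi(x^{k+1})-\Phi(x^k)\le\sum_i\Delta_i'$, where
$$\Delta_i'=-\log t_i\sum_{j\in\Gamma}P_{ij}z_j+(t_i-1)\sum_{j\in\Gamma}P_{ij}\tilde x_j . \tag{2.15}$$

Let $i\in A$. If $Px_i\le\gamma$, no unknown in row $i$ is truncated, and $\Delta_i'=-KL(y_i,Px_i)$. If $Px_i>\gamma$, then $\sum_jP_{ij}\tilde x_j\ge\gamma$, because a single truncated unknown contributes at least $pc=\gamma$. In that case $t_i\le y_i/\gamma<1$, so
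$$\Delta_i'\le y_is_i+y_i-\gamma\le\Lambda\eta_l-\gamma=-\gamma/2\le-KL(y_i,\gamma)/2 .$$
The rows in $A$ thus contribute at most $-G(x)/2$.

For $i\notin A$ write
$$\Delta_i'=(t_i-1)\sum_{j\in\Gamma}P_{ij}(\tilde x_j-z_j)+(t_i-1+s_i)\sum_{j\in\Gamma}P_{ij}z_j .$$
By Lemma 2.1, (2.14) and $z_j\le\eta_l/p$, this is at most $G(x)/(4I)+C\gamma\,\omega_0(s_i)$. Therefore
$$\Phi(x^{k+1})-\Phi(x^k)\le-G(x^k)/4+C\gamma\sum_{i\notin A}\omega_0(s_i^k). \tag{2.16}$$
By (2.10) and (2.11), $G(x^k)\ge C^{-1}\eta_l\sum_{i\in D_l}\omega_0(s_i^k)$. Summing over $k$ and using (2.13) gives
$$F_l\le CL\,(L+F_1+\dots+F_{l-1}). \tag{2.17}$$

*The first level.* By (2.11), $\eta_1\ge1$, so $y_i\ge p/J$ on $D_1$. By (2.2),
$$\sum_kKL(y,Px^k)\le KL(\hat x,x^0)\le C.$$
Thus $F_1\le C$, and (2.17) gives $F_l\le CL^l$ for every $l$. This proves the result if $g<r$ or $g=1$.

*The last level.* Suppose that $g=r\ge2$. It is enough to show that
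$$F_g\le C(L+F_1+\dots+F_{g-1}). \tag{2.18}$$
The rows in $D_g$ are proportional and the data are consistent. These rows therefore share a single ratio $w=Px_i/y_i\ge p$. Fix $i_0\in D_g$ and put
$$\mu_i=\sum_j\frac{P_{i_0j}x_j}{Px_{i_0}}P_{ij},\qquad\mu=\sum_{i\in D_g}\mu_i,\qquad\tau=\max_{i\notin D_g}|t_i-1| .$$
The $\mu_i$ sum to one, and $\mu\ge\mu_{i_0}\ge p$. The next value of $w$ is
$$w'=\mu+w\sum_{i\notin D_g}\mu_it_i .$$
With $\bar w=\mu+(1-\mu)w$, we have $|w'/\bar w-1|\le\tau$.

Let $V(w)=\log w+1/w-1\ge0$. This function decreases on $(0,1]$ and increases on $[1,\infty)$. From $\log u\le u-1$ we get
$$V(\beta)-V(\alpha)\le(\beta/\alpha-1)(1-1/\beta)\qquad(\alpha,\beta>0). \tag{2.19}$$
Put $w^*=p/2+(1-p/2)w$, so that $w^*\le3w/2$. The number $\bar w$ lies between $1$ and $w^*$. Hence
$$V(\bar w)\le V(w^*)\le V(w)-\frac p2\Big(1-\frac p2\Big)\frac{(w-1)^2}{ww^*}\le V(w)-\frac p6\Big(1-\frac1w\Big)^2 .$$
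Using (2.19) again,
$$V(w')-V(\bar w)\le\tau\Big|1-\frac1{w'}\Big|\le\frac p{12}\Big(1-\frac1{w'}\Big)^2+\frac3p\,\tau^2 .$$
Add these inequalities and sum over an initial range of $k$. Each term containing $w'$ is absorbed by half of the negative term at the next step, except the last one, which is at most $C$. The initial value of $V(w)$ is at most $CL$. So
$$\sum_k(1-1/w)^2\le C\Big(L+\sum_k\tau^2\Big),$$
and (2.14) gives (2.18). □

Note: EMML 2 and SMART 2, applied to $P^{(r)}$, show that the powers of $L$ in EMML 4 and SMART 4 cannot be lowered for any $r\ge3$. Since $P^{(r)}$ is invertible, assuming the "full rank property" of [6] does not help.

The delay in EMML 2 comes from steps that shrink an entry by an enormous factor. Halving the step prevents this and removes the higher powers of $L$.

**EMML 4′** For consistent data, the iteration
$$x_j^{k+1}=\tfrac12x_j^k\Big(1+\sum_iP_{ij}t_i^k\Big),$$
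started at the same $x^0$, satisfies $\sum_{k\ge0}\sum_i\omega_0\big(\log(Px_i^k/y_i)\big)\le CL$.

*Proof.* Define the levels using any nonnegative solution $\hat x$, and take $\gamma=6\eta_l$. The proof of EMML 1 gives $t_i\le2/p$. So $\theta_i=(1+t_i)/2$ lies in $[1/2,2/p]$. The bound (2.15) holds with $\theta_i$ in place of $t_i$.

Let $i\in A$. If $Px_i\le\gamma$, then $-\log\theta_i\le s_i/2$ gives $\Delta_i'\le-KL(y_i,Px_i)/2$. If $Px_i>\gamma$, then
$$\Delta_i'\le y_i\log2+(y_i-\gamma)/2\le-\gamma/4 .$$
For $i\notin A$, both $(\theta_i-1)^2$ and $\theta_i-1-\log\theta_i$ are at most $C\omega_0(s_i)$. As before, $\Delta_i'\le G(x)/(8I)+C\gamma\,\omega_0(s_i)$.

So (2.16) holds with $G/8$ in place of $G/4$. Since now $\gamma=6\eta_l$, summation gives $F_l\le C(L+F_1+\dots+F_{l-1})$. □

### 2.4. The inconsistent case.

Now let $y>0$ be arbitrary. For EMML, the order of the bound supplied by the known inequality (2.2) cannot be improved.

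**EMML 5** For all positive data, $N_\varepsilon\le CR/\varepsilon^2$. For each $r\ge2$ there is a matrix of rank $r$ that has, for every $R>8$, data with $N_\varepsilon>R/8$.

*Proof.* By (2.1), $\sum_jx_j^k\ge\sum_iy_ie^{s_i^k}$. Since $\sum\hat y_i=\sum y_i$,
$$KL(y,Px^k)-KL(y,\hat y)\ge\sum_iy_i\big(e^{s_i^k}-1-s_i^k\big)\ge\frac1{4R}\sum_i\omega_0(s_i^k).$$
Summing (2.2) over $k$ gives the upper bound.

For the lower bound take
$$P=\frac12\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad y=(R,1,7).$$
For $k\ge1$ we have $x_1^k+x_2^k=R+8$. The fraction $f^k=x_1^k/(x_1^k+x_2^k)$ satisfies $f^0=1/2$ and $f^{k+1}=(Rf^k+1)/(R+8)$, so it tends to $1/8$. For $1\le k\le R/8$,
$$Px_2^k/\hat y_2=8f^k=1+3(1+8/R)^{-k}\ge1+3/e>2 .$$
For larger rank, take the direct sum with an identity matrix whose data all equal one. □

**SMART 5** For all positive data, $N_\varepsilon\le C_\varepsilon L$, where $C_\varepsilon$ depends only on $P$ and $\varepsilon$.

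*Proof.* Fix $l$, take $\gamma=2\eta_l$, and let $z$ be the restriction of $\hat x$ to $\Gamma$. With $a_j$ as in (2.1), the iteration is
$$\log x_j^{k+1}=-a_j+\sum_iP_{ij}(\log x_j^k-s_i^k).$$
If $a_j>0$ then $z_j=0$, and $K_c(0,\cdot)=h_c$ is increasing. So omitting the term $-a_j$ can only increase $K(z,x^{k+1})$. Convexity, Lemma 2.2, (2.10) and (2.11) now give
$$K(z,x^{k+1})-K(z,x^k)\le-C^{-1}\gamma\sum_{i\in D_l}\omega(s_i^k)+C\gamma\sum_{i\notin A}|s_i^k| . \tag{2.20}$$

For an integer $T\ge3$ let $\bar s_l=T^{-1}\sum_{k<T}\sum_{i\in D_l}|s_i^k|$. For $0<\delta\le1$ we have $|s|\le\delta+\omega(s)/\delta$. Summing (2.20) and using (2.13) therefore gives
$$\bar s_l\le I\delta+\frac C\delta\Big(\frac LT+\bar s_1+\dots+\bar s_{l-1}\Big).$$
Since $\delta$ is arbitrary, induction on $l$ shows that $\bar s_l\to0$ as $L/T\to0$, uniformly in $y$. So for some $T\le C_\varepsilon L$ we have $\sum_l\bar s_l\le\varepsilon/2$. Then at least half of the indices $0\le k<T$ satisfy $\max_i|s_i^k|\le\varepsilon$, and one of these is positive. □

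## 3. The MART algorithm.

The MART of Gordon, Bender and Herman [18] visits the equations cyclically. At equation $i$ it replaces each $x_j$ by $x_j(y_i/Px_i)^{P_{ij}}$. Its convergence for consistent data is proved in [6], which extends a theorem of Lent [19]. Lemma 2.2 concerns one row at a time, so it applies to MART as well. We keep the assumptions on $P$, $y$ and $x^0$ made in Section 2.

**MART 1** For consistent data, within the first $C_\varepsilon L$ cycles there is a cycle in which every iterate $x$ satisfies $\max_i|\log(Px_i/y_i)|\le\varepsilon$. Here $C_\varepsilon$ depends only on $P$ and $\varepsilon$.

*Proof.* Define the levels using any nonnegative solution $\hat x$, and take $\gamma$ and $z$ as in SMART 5. Let $x^k$ be the iterate at the start of cycle $k$. Let $s_i^k$ now denote the value of $\log(Px_i/y_i)$ just before equation $i$ is used in that cycle.

That step replaces $\log x_j$ by
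$$(1-P_{ij})\log x_j+P_{ij}(\log x_j-s_i^k).$$
By convexity it increases $K(z,x)$ by at most $\Delta_i$, evaluated at the current iterate. Adding over a cycle gives (2.20).

The argument for SMART 5 then gives a cycle $k<C_\varepsilon L$ with $|s_i^k|\le\varepsilon/2$ for all $i$. During that cycle each $\log x_j$ moves by a total of at most $\sum_iP_{ij}|s_i^k|\le\varepsilon/2$. So each $\log(Px_i/y_i)$ stays within $\varepsilon/2$ of $s_i^k$. □

**Comment** The constants in the general upper bounds may be very large functions of $P$. We have proved a bound polynomial in the size of the system only for SMART on the matrices $P^{(n)}$, with data as in SMART 1. For large $n$, the dynamic range in EMML-SMART 3 far exceeds that of any instrument, so that result is a worst-case statement. The difference between the algorithms already appears with three unknowns, where the orders are $(\log R)^2$ and $\log R$.

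Two questions remain. SMART 5 bounds the time of the first accurate iterate, and we do not know whether the total number of inaccurate SMART iterates is $O(L)$ for inconsistent data. For a given matrix with $m$ separated sources over a background, the EMML exponent for consistent data lies between $m$ and $r-1$, and we have determined it only when these two numbers agree.
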